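# Clean Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In correlation clustering, a cluster $C$ is $\delta$-clean if each member has at most $\delta|C|$ negative edges inside $C$ and at most $\delta|C|$ positive edges leaving it. Bansal, Blum and Chawla (2004) introduced this notion as a tool, and showed that a partition into $1/4$-clean clusters is a 4-approximation for minimizing disagreements. We treat cleanliness as a model of adversarial noise and ask how much noise can be tolerated, with no assumption on the number or sizes of the clusters.

There are four sharp thresholds. Every $\delta$-clean clustering is exactly optimal if and only if $\delta\le\delta^*=0.23223\ldots$, the largest root of $360\delta^3+36\delta^2-45\delta+4$. At the same value, minimizing disagreements on graphs with a clean clustering passes from polynomial time to NP-hard. Clean clusterings are unique for $\delta<1/4$. They can be found in polynomial time for $\delta<1/3$, through independent sets in claw-free graphs, and their existence is NP-complete for $1/3\le\delta<1/2$. They are constant-factor approximations for $\delta<1/2$, and at $\delta=1/4$ the true factor is $8/7$.

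**Keywords:** correlation clustering, adversarial noise, exact recovery, claw-free graphs

## 1. Introduction

Imagine that a collection of documents really does fall into topics, and that a classifier has labeled every pair $+$ (same topic) or $-$ (different topics). Its errors may be placed maliciously, but no document suffers too many. A document whose topic has $s$ members is wrongly separated from at most $\delta s$ of them, and wrongly linked to at most $\delta s$ outsiders. Do the labels determine the topics? Can we find a partition that explains the labels in this way? And is minimizing disagreements the right way to look for one?

Bansal, Blum and Chawla (2004) call such a partition $\delta$-*clean*. For them it is a step toward an approximation algorithm. Their Corollary 5 bounds the cost of a $1/4$-clean clustering by four times the optimum, and their algorithm *Cautious* approximately locates clusters that are $1/44$-clean. We study clean clusterings for their own sake. Let $\delta^*=0.23223\ldots$ be the largest root of
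$$p(\delta)=360\delta^3+36\delta^2-45\delta+4 .$$
For rational $0<\delta<1/2$ we prove the following, assuming P $\ne$ NP for the two claims about running time.

| Statement | True exactly when | Theorems |
|---|---|---|
| Every $\delta$-clean clustering minimizes disagreements | $\delta\le\delta^*$ | 10, 11 |
| Disagreements can be minimized in polynomial time on graphs that have a $\delta$-clean clustering | $\delta\le\delta^*$ | 7, 10, 13 |
| No graph has two $\delta$-clean clusterings | $\delta<1/4$ | 4 |
| A $\delta$-clean clustering can be found in polynomial time whenever one exists | $\delta<1/3$ | 3, 7 |

In addition, for every $\delta<1/2$, a clean clustering is a constant-factor approximation (Theorem 9), and all clusters that occur in clean clusterings can be listed in polynomial time (Lemma 5).

Two of the resulting ranges may be unexpected. For $\delta^*<\delta<1/4$, the true topics are determined and can be recovered efficiently, yet minimizing disagreements is NP-hard and can give the wrong answer. For $1/4\le\delta<1/3$, there can be exponentially many clean clusterings, yet we can find the best of them in polynomial time.

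Small examples show where some of the thresholds come from. If the positive edges form the 3-dimensional cube, each of the three pairs of opposite faces is a $1/4$-clean clustering. Disjoint cubes then give exponentially many. If the positive edges form two disjoint cliques of equal size, their union is $1/2$-clean, although the optimum makes no mistakes. If they form $K_{2k,2k}$, every bisection that halves both sides is $1/2$-clean. So both the constant factor and the short list are lost at $1/2$.

The threshold $1/3$ has a different source. Two clean sets that share a vertex must share a $1-2\delta$ fraction of their vertices. Below $1/3$, a clean set therefore cannot meet three disjoint clean sets, and choosing a partition becomes a generalized matching problem. At $1/3$ it can meet three, and the problem encodes Partition into Triangles.

**Relation to earlier work:** Near-cliques with few outgoing edges are central to many later algorithms for correlation clustering (Assadi and Wang, 2022; Cohen-Addad et al., 2023; Lolck et al., 2026). There the tolerance is a small constant chosen to suit an approximation analysis. Jalali et al. (2011) and Jalali and Srebro (2012) obtain exact recovery by convex programming, from bounds on the fraction of errors between each vertex and each cluster. The fraction they allow depends on the number and relative sizes of the clusters. Komusiewicz and Uhlmann (2012) and Lokshtanov and Marx (2013) study absolute bounds on the errors at a vertex or a cluster. We know of no earlier sharp threshold for the relative bounds considered here.

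Mishra et al. (2007) study a related notion of internally dense, externally sparse sets, and how such sets overlap. Arora et al. (2012) and Balcan et al. (2013) list communities by guessing a small sample, forming a rough set from it, and then correcting that set. Lemma 5 adapts their method. Those papers look for individual communities, whereas our problem is to assemble a partition.

**Organization of this paper:** Section 2 fixes notation. Section 3 proves NP-completeness from $1/3$ on, and Section 4 gives the algorithm below $1/3$. Section 5 compares clean clusterings with optimal ones and determines $\delta^*$. Section 6 shows that optimization is hard beyond $\delta^*$. Section 7 allows different tolerances for the two kinds of error.

## 2. Notation and Definitions

The input is a complete graph on a set $V$ of $n$ vertices, with edges labeled $+$ or $-$. The set $N^+(v)$ consists of $v$ and its positive neighbors. A clustering $\mathcal C$ is a partition of $V$. Its *mistakes*, or disagreements, are the negative edges inside clusters and the positive edges between clusters. We write $m_{\mathcal C}$ for their number and $m_{\rm OPT}$ for the minimum over all clusterings. From now on $0<\delta<1/2$.

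DEFINITION 1 (Bansal et al., 2004). *A nonempty set $C$ is* **$\delta$-clean** *if every $v\in C$ satisfies*
$$|N^+(v)\cap C|\ge(1-\delta)|C|\qquad\text{and}\qquad |N^+(v)\setminus C|\le\delta|C| .$$
*A clustering is $\delta$-clean if all of its clusters are.*

LEMMA 1. *Let $C$ be $\delta$-clean and let $v\in C$.*

*(a) If $v$ also lies in a $\delta$-clean set $C'$, then $|C\cap C'|\ge(1-2\delta)\max(|C|,|C'|)$.*

*(b) $|N^+(v)\setminus C|\le\delta|N^+(v)|$.*

*Proof:* For (a), suppose $|C|\ge|C'|$. Then
$$|C\cap C'|\ge|N^+(v)\cap C|-|N^+(v)\setminus C'|\ge(1-2\delta)|C|.$$
For (b), the ratio of $|N^+(v)\setminus C|$ to $|N^+(v)\cap C|$ is at most $\delta/(1-\delta)$. □

## 3. NP-completeness

Fix a rational $\delta\in[1/3,1/2)$. We reduce from Partition into Triangles, which asks whether the vertex set of a graph $H$ can be partitioned into triangles. It is NP-complete for graphs of maximum degree four (van Rooij et al., 2013).

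Let $\rho=1-3\delta/2$, so that $1/4<\rho\le1/2$. Take 13 disjoint copies of $H$ and call their vertices *nodes*. Give each pair of distinct nodes $i,j$ a density $\rho_{ij}$:

- $\rho$, if they are adjacent in one copy;
- $(2-\rho\deg_H(v))/12$, if they are copies of the same vertex $v$;
- $0$ otherwise.

Densities of the second kind lie in $[0,1/6]$, so they are less than $\rho$. The densities at each node sum to 2.

Choose a constant integer $m>16/(1-2\delta)$ for which every $\rho_{ij}m$ is an integer. Replace each node by a *block*, a positive clique with vertex set $\mathbb Z_m$. Join $x$ in block $i$ to $y$ in block $j$ positively if $(x+y)\bmod m<\rho_{ij}m$, and negatively otherwise. Each vertex of block $i$ has $\rho_{ij}m$ positive neighbors in block $j$. Thus $|N^+(x)|=3m$ for every $x$.

LEMMA 2. *A $\delta$-clean clustering of this graph splits no block.*

*Proof:* Otherwise some cluster $C$ contains a vertex $x$ but not the next vertex $x+1$ of its block. By Lemma 1(b), $|N^+(x)\cap C|\ge3m(1-\delta)$ and $|N^+(x+1)\cap C|\le3m\delta$. But $N^+(x)\setminus N^+(x+1)$ has at most one vertex in each of at most 16 other blocks. So $3m(1-2\delta)\le16$, contrary to the choice of $m$. □

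THEOREM 3. *For each rational $\delta\in[1/3,1/2)$, it is NP-complete to decide whether a graph has a $\delta$-clean clustering.*

*Proof:* Membership in NP is clear. Let $C$ be a union of $k$ blocks. If $k\le2$, each of its vertices has at least $(2-\rho)m>\delta|C|$ positive edges leaving $C$, so $C$ is not clean. If $k\ge3$, each $x\in C$ has
$$|N^+(x)\cap C|\le(1+(k-1)\rho)m=(1-\delta)|C|-\tfrac{\delta}{2}(k-3)m .$$
So $C$ can be clean only if $k=3$ and all three densities equal $\rho$, that is, only if its nodes form a triangle in a copy of $H$. Such a set is indeed clean, since each vertex has exactly $3\delta m$ positive edges leaving it. By Lemma 2, a clean clustering exists exactly when $H$ has a partition into triangles. □

## 4. A Polynomial-Time Algorithm for $\delta<1/3$

We start with the easier range, in which there is nothing to choose.

THEOREM 4. *If $\delta<1/4$, a graph has at most one $\delta$-clean clustering. This fails for every $\delta\ge1/4$.*

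*Proof:* Take two clean clusterings. By Lemma 1(a), intersecting clusters share more than half of each. So each cluster of either clustering meets exactly one cluster of the other, and the clusterings coincide. The cube proves the second statement. □

The general algorithm has two stages. It first builds a short list that contains every cluster of every clean clustering. It then selects a partition from the list.

LEMMA 5. *For fixed $\delta<1/2$, one can compute in polynomial time a list of sets that includes every cluster of every $\delta$-clean clustering.*

*Proof:* Let $\gamma=(1-2\delta)/4$ and $h=\lceil\gamma^{-3}\rceil$. For an integer $s$ and weights $z:V\to\mathbb R$, put
$$\mathrm{Maj}_s(z)=\Big\{u:\ |N^+(u)|\ge\frac s2\ \text{ and }\sum_{v\in N^+(u)}z(v)>\frac{|N^+(u)|}2\Big\}.$$
For every $s\le n$ and every sequence $v_1,\dots,v_h$ of vertices, compute $X=\mathrm{Maj}_s(\frac sh\sum_i\mathbf 1_{v_i})$ and add $\mathrm{Maj}_s(\mathbf 1_X)$ to the list.

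Let $C$ be a cluster of size $s$ in a clean clustering. Vertices with $|N^+(u)|<s/2$ are outside $C$, and are correctly rejected. Consider any other vertex $u$. By Lemma 1(b), $|N^+(u)\cap C|$ is at least $|N^+(u)|/2+\gamma s$ if $u\in C$, and at most $|N^+(u)|/2-\gamma s$ otherwise. So $\mathrm{Maj}_s(z)$ classifies $u$ correctly whenever the weight of $N^+(u)$ differs from $|N^+(u)\cap C|$ by less than $\gamma s$.

Draw $v_1,\dots,v_h$ independently and uniformly from $C$, and let $q_u=|N^+(u)\cap C|/s$. By Chebyshev's inequality, $X$ misclassifies $u$ with probability at most $q_u(1-q_u)/(h\gamma^2)$. Since $C$ is clean,
$$\sum_uq_u(1-q_u)\le\sum_{u\in C}(1-q_u)+\sum_{u\notin C}q_u\le2\delta s<s .$$
Hence some sequence gives $|X\triangle C|<s/(h\gamma^2)\le\gamma s$. For that sequence $\mathrm{Maj}_s(\mathbf 1_X)=C$. □

A graph is *claw-free* if no vertex has three pairwise nonadjacent neighbors. We use the following result of Minty (1980), as corrected by Nakamura and Tamura (2001).

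FACT 1: A maximum-weight independent set in a claw-free graph can be found in polynomial time.

LEMMA 6. *If $\delta<1/3$, the intersection graph of any family of $\delta$-clean sets is claw-free.*

*Proof:* By Lemma 1(a), a clean set that meets a clean set $C$ contains more than a third of $C$. Three such sets cannot be pairwise disjoint. □

Let $\mathrm{gain}(C)$ be the number of positive edges inside $C$ minus the number of negative edges inside $C$.

**Algorithm List&Pack:**

1. Compute the list of Lemma 5 with parameter $1/3$, and keep its $\delta$-clean members.
2. Give each such set $C$ the weight $n^2|C|+\mathrm{gain}(C)$.
3. Find a maximum-weight family of pairwise disjoint sets, using Fact 1 and Lemma 6.
4. Output this family if it covers $V$. Otherwise report that there is no $\delta$-clean clustering.

THEOREM 7. *Given a graph and $\delta<1/3$, List&Pack decides in polynomial time whether a $\delta$-clean clustering exists. If so, it returns one with the fewest mistakes.*

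*Proof:* A $\delta$-clean clustering is also $1/3$-clean, so all its clusters survive Step 1. The total gain of a disjoint family has absolute value less than $n^2/2$. Step 3 therefore covers $V$ if possible, and subject to this maximizes the total gain. The number of mistakes of a clustering is the number of positive edges minus its total gain. □

## 5. The Cost of a Clean Clustering

Let $\mathcal C$ be $\delta$-clean and let $\mathcal D$ be any clustering. Call a pair *disputed* if exactly one of the two clusterings puts it inside a cluster. Let $t$ be the number of disputed pairs, and let $b$ be the number of these on which $\mathcal C$ makes a mistake. Then, for some $c\ge0$,
$$m_{\mathcal C}=b+c,\qquad m_{\mathcal D}=(t-b)+c .\tag{1}$$

The plan is to cut the clusters of $\mathcal C$ into pieces along $\mathcal D$, and reduce a bound on $b/t$ to an inequality about two pieces at a time (Lemma 8). This gives the approximation factor. To reach $\delta^*$ we must also use the fact that the pieces of a cluster add up to the whole cluster, which we do through a potential function.

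Fix $0<\lambda\le1/2$. For $a,x\in(0,1]$ define
$$g(a)=\begin{cases}1-a-\lambda,&a\le1/2,\\(1-a)(1-\lambda/a),&a\ge1/2,\end{cases}$$
$$\Phi(a,x)=g(a)+g(x)+2\max(\delta,\sqrt{ax})-2\lambda .$$
Note that $g\ge0$.

LEMMA 8. *Suppose $\pi:(0,1]\to\mathbb R$ satisfies*

*(i) $\pi(a)\le g(a)$ for all $a$;*

*(ii) $\pi(a)+\pi(x)\le\Phi(a,x)$ for all $a,x$;*

*(iii) $\sum_ia_i\pi(a_i)\ge0$ whenever the positive numbers $a_i$ sum to 1.*

*Then $\lambda b\le\delta t$.*

*Proof:* A *piece* is a nonempty set $P=C\cap D$ with $C\in\mathcal C$ and $D\in\mathcal D$. Put $a_P=|P|/|C|$ and $\mu_P=|P||C|=a_P|C|^2$. We show that $S=2t-2\lambda b/\delta$ is nonnegative.

First consider disputed pairs inside clusters of $\mathcal C$. There are $a_P(1-a_P)|C|^2$ pairs between $P$ and $C\setminus P$. Counting from the smaller side, at most $\delta\min(a_P,1-a_P)|C|^2$ of them are negative. Each pair is seen from two pieces, so these pairs contribute at least $\sum_P\mu_Pg(a_P)$ to $S$.

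The other disputed pairs join distinct pieces $P,Q$ of one cluster of $\mathcal D$. Write the number of positive edges between $P$ and $Q$ as $\delta f_{PQ}$. Cleanliness gives $\sum_Qf_{PQ}\le\mu_P$. Moreover $|P||Q|\ge\delta f_{PQ}$, and
$$|P||Q|=\sqrt{a_Pa_Q\mu_P\mu_Q}\ge f_{PQ}\sqrt{a_Pa_Q}.$$
So the pairs between $P$ and $Q$ contribute at least $f_{PQ}\big(2\max(\delta,\sqrt{a_Pa_Q})-2\lambda\big)$.

Applying (iii) to each cluster of $\mathcal C$ gives $\sum_P\mu_P\pi(a_P)\ge0$. Together with (i), this yields
$$\sum_P\mu_Pg(a_P)\ge\sum_P\mu_P\,(g-\pi)(a_P)\ge\sum_{\{P,Q\}}f_{PQ}\big((g-\pi)(a_P)+(g-\pi)(a_Q)\big).$$
Thus $S\ge\sum_{\{P,Q\}}f_{PQ}\big(\Phi(a_P,a_Q)-\pi(a_P)-\pi(a_Q)\big)$, which is nonnegative by (ii). □

We record explicit forms of $\Phi$. If $a,x\le1/2$, then
$$\Phi(a,x)=2-4\lambda-a-x+2\max(\delta,\sqrt{ax}).\tag{2}$$
If $x\le1/2\le a$, put $y=\delta^2/a$. Then
$$\Phi(a,x)=2-2\lambda+2\delta-a-\frac{\lambda+\delta^2}{a}+\Gamma,\tag{3}$$
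where
$$\Gamma=\begin{cases}y-x,&x\le y,\\[2pt](x-y)\Big(\dfrac{2\sqrt a}{\sqrt x+\sqrt y}-1\Big),&x\ge y.\end{cases}$$
Since $x,y\le a$, we have $\Gamma\ge0$.

### 5.1. A CONSTANT FACTOR FOR EVERY $\delta<1/2$

THEOREM 9. *If $\delta^*\le\delta<1/2$, every $\delta$-clean clustering $\mathcal C$ satisfies*
$$m_{\mathcal C}\le\frac{8\delta}{(1-2\delta)(3+2\delta)}\,m_{\rm OPT}.$$
*At $\delta=1/4$ the factor is $8/7$.*

*Proof:* Apply Lemma 8 with $\pi=0$ and $\lambda=\frac12-\frac12(\frac12-\delta)^2$. We need only check that $\Phi\ge0$.

If $a,x\ge1/2$, then $\Phi\ge1-2\lambda\ge0$.

If $a,x\le1/2$, let $z=\max(\delta,\sqrt{ax})\in[\delta,1/2]$. From $(\frac12-a)(\frac12-x)\ge0$ we get $a+x\le\frac12+2z^2$. By (2), $\Phi\ge2(\frac12-\delta)^2-2(\frac12-z)^2\ge0$.

If $x\le1/2\le a$, drop $\Gamma$ from (3). What remains is concave in $a$. It equals $0$ at $a=1/2$ and $(4\delta^2+4\delta-1)/8>0$ at $a=1$.

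Hence $(\lambda-\delta)b\le\delta(t-b)$. The ratio $\delta/(\lambda-\delta)$ is the stated factor, and it is at least 1 because $\delta^*>\sqrt3-3/2$. Now use (1) with $\mathcal D$ optimal. □

### 5.2. EXACT OPTIMALITY

THEOREM 10. *If $\delta\le\delta^*$, every $\delta$-clean clustering is optimal.*

*Proof:* It suffices to treat $\delta=\delta^*$. We apply Lemma 8 with $\lambda=2\delta$. Its conclusion is then $2b\le t$, which gives $m_{\mathcal C}\le m_{\mathcal D}$ by (1).

Evaluating $p$ shows that $0.23223<\delta<0.23224$. Define
$$\begin{aligned}
d&=\delta^2&&\in(0.0539,\,0.0540),\\
r&=1-18d&&\in(0.0291,\,0.0293),\\
\varepsilon&=6\delta+2d-\tfrac32&&\in(0.0012,\,0.0014),\\
\eta&=2\delta+20d-\tfrac32&&\in(0.0430,\,0.0432),\\
\varphi&=2\delta+d-\tfrac12&&\in(0.0183,\,0.0185).
\end{aligned}$$
Expanding gives $\varphi+d=r+\eta$ and $\varepsilon-\eta r=\delta p(\delta)=0$. Set
$$U(a)=\min\Big\{\varepsilon,\ \ \eta\operatorname{dist}(a,\{0,2d\}),\ \ \frac\varepsilon2+\eta\operatorname{dist}(a,\{d,\tfrac12\})\Big\},$$
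$$W(a)=U(a)/a,\qquad\pi(a)=W(a)-\varepsilon .$$
The function $U$ is $\eta$-Lipschitz, and $\pi(1/2)=0$. The three terms of the minimum give
$$\pi(a)\le\varepsilon\,\frac{1-a}a,\qquad W(a)\le\eta,\qquad\pi(a)\le(\varepsilon+\eta)\frac{\frac12-a}a\quad(a\le\tfrac12).\tag{4}$$

*Condition (i).* For $a\ge1/2$ we have $g(a)=(a-2\delta)(1-a)/a$ and $a-2\delta>\varepsilon$, so the first bound in (4) suffices. For $a\le1/2$, use the third bound when $a\ge\varepsilon+\eta$ and the second otherwise. This gives
$$\pi(a)\le\tfrac12-a\le g(a).\tag{5}$$

*Condition (iii).* We must show $\sum_iU(a_i)\ge\varepsilon$. This is clear if some $U(a_i)$ equals the first term of the minimum, or if two of them equal the third. Otherwise, round each $a_i$ to the point of $\{0,2d,d,\frac12\}$ that attains its minimum.

If the third term is never used, the rounded sum lies in $2d\mathbb Z$, whose distance from 1 is $r$. The total rounding distance is then at least $r$, so $\sum_iU(a_i)\ge\eta r=\varepsilon$.

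If the third term is used once, the rounded sum lies in $d+2d\mathbb Z$ or $\frac12+2d\mathbb Z$. The distances of these sets from 1 are $d-r$ and $10d-\frac12$. Both exceed $r/2$, so $\sum_iU(a_i)\ge\varepsilon/2+\eta r/2=\varepsilon$.

*Condition (ii).* Assume $x\le a$. There are three cases.

**Case 1: $x\ge1/2$.** Here $\pi(a)+\pi(x)\le2\varepsilon<1-4\delta\le\Phi(a,x)$.

**Case 2: $x\le1/2\le a$.** Put $\tau=1/a\in[1,2]$, so that $y=\tau d$. Equation (3) becomes
$$\Phi(a,x)+\varepsilon=(2-\tau)\Big(\varphi+\frac{\tau-1}{2\tau}\Big)+\Gamma .$$
The first and third terms in $U(a)$ give
$$\pi(a)\le\min\{\varepsilon(\tau-1),\ \eta(2-\tau)/2\}\le\eta(\tau-1)(2-\tau).$$
As $\frac1{2\tau}-\eta>\frac15$, it is enough to prove
$$W(x)\le A(\tau)+\Gamma,\qquad\text{where }A(\tau)=(2-\tau)\Big(\varphi+\frac{\tau-1}5\Big).\tag{6}$$

We first prove this at $x=y$, where it reads
$$W(\tau d)\le A(\tau).\tag{7}$$
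For $\tau\ge9/8$, use $W(\tau d)\le\eta(2-\tau)$ and $\eta<\varphi+1/40$. For $\tau\le9/8$, use
$$W(\tau d)\le\frac{\varepsilon}{2d}+\eta(\tau-1)\le\frac78\Big(\varphi+\frac{\tau-1}5\Big).$$

Next let $x\ge y$. The Lipschitz bound gives $W(x)\le W(y)+\eta(x-y)/x$. By (7) and the formula for $\Gamma$, it suffices that $(\sqrt x+\sqrt y)(1+\eta/x)\le\sqrt2$. For $x\le1/8$ the two factors are at most $1/\sqrt2$ and $2$, since $x\ge d>\eta$. For $1/8\le x\le1/2$ they are at most $1.04$ and $1.35$, since $y\le2d$.

Finally let $x\le y$. Then (6) reads $x+W(x)\le A(\tau)+\tau d$. For fixed $x$, the right side is concave in $\tau$ on the interval $[\max(1,x/d),\,2]$, so we check the endpoints.

- At $\tau=2$ we need $x+W(x)\le2d$. For $x\le\eta$ this follows from $W\le\eta<d$. For $x\ge\eta$ it follows from $W(x)\le\eta(2d-x)/x$.
- At $\tau=x/d\ge1$, the inequality is (7).
- At $\tau=1$, with $x\le d$, we need $x+W(x)\le r+\eta$. For $x\le r$, use $W\le\eta$. For $r\le x\le\eta$, use $W(x)\le r\eta/x$ and $(x-r)(x-\eta)\le0$. For $\eta\le x\le d$, use $W(x)\le U(x)/\eta\le r/2+d-x$ and $r/2+d<r+\eta$.

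**Case 3: $a\le1/2$.** If $x\le2d$, then (2) gives $\Phi(a,x)=\Phi(\frac12,x)+\frac12-a$. Case 2 and (5) complete the argument.

If $x>2d$, put
$$L=\sqrt{1/2}-\sqrt{2d}>0.37,\qquad\sigma=\sqrt{1/2}-\sqrt a,\qquad\sigma'=\sqrt x-\sqrt{2d}.$$
Then $\sigma,\sigma'\ge0$ and $\sigma+\sigma'\le L$. By (2),
$$\Phi(a,x)+\varepsilon\ge L^2-(\sqrt a-\sqrt x)^2=L^2-(L-\sigma-\sigma')^2\ge L(\sigma+\sigma').$$
Now $W(x)\le\eta(x-2d)/x\le2\eta\sigma'/\sqrt{2d}\le L\sigma'$. If $a\ge1/4$, then (4) gives $\pi(a)\le4\sqrt2(\varepsilon+\eta)\sigma\le L\sigma$. If $a<1/4$, then $\sigma>0.2$ and $\pi(a)\le\eta\le L\sigma$. This proves (ii). □

### 5.3. MATCHING EXAMPLES

THEOREM 11. *For every $\delta>\delta^*$, some $\delta$-clean clustering is not optimal. Some $1/4$-clean clustering has $m_{\mathcal C}=\frac87m_{\rm OPT}>0$.*

*Proof:* Take either $\delta=1/4$ and $j=8$, or a rational $\delta\in(\delta^*,1/\sqrt{18})$ and $j=9$. The latter range suffices for the first claim, because a clean clustering stays clean when $\delta$ grows. In both cases $r=1-2j\delta^2$ lies in $[0,\delta^2]$. For a suitably divisible integer $s$, let $\mathcal C$ consist of:

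- two *large* clusters of size $s$, each cut into $j$ main pieces of size $2\delta^2s$ and a remainder of size $rs$;
- $j$ *medium* clusters of size $2\delta s$, each cut into halves;
- two *small* clusters of size $\delta s$.

To form $\mathcal D$, pair the $2j$ main pieces with the $2j$ halves, and the two remainders with the two small clusters.

Label every undisputed pair so that it agrees with both clusterings, and make all edges inside clusters of $\mathcal D$ positive. Inside each large or medium cluster $C$, give every vertex exactly $\delta|C|$ negative edges to the other pieces, and make the remaining edges positive. Biregular bipartite graphs between the pieces achieve this. Their densities are $2\delta$ between halves, $\delta/(1-r)$ between a remainder and a main piece, and $\delta(1-2r)/\big((1-r)(1-r-2\delta^2)\big)$ between main pieces. All are rational numbers in $(0,1)$.

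A vertex of a large, medium or small cluster has respectively $\delta s$, $2\delta^2s$ or $rs$ positive edges leaving its cluster. So $\mathcal C$ is $\delta$-clean. In (1) we have $c=0$, and counting gives
$$b=(3\delta+2j\delta^3)s^2,\qquad t=(1-4j\delta^4-r^2+j\delta^2+2\delta)s^2 .$$
For $j=9$ this yields $m_{\mathcal C}-m_{\mathcal D}=2b-t=\delta p(\delta)s^2>0$. For $j=8$ and $\delta=1/4$ it yields $m_{\mathcal C}=s^2$ and $m_{\mathcal D}=7s^2/8$, and $\mathcal D$ is optimal by Theorem 9. □

Theorem 9 is also asymptotically tight as $\delta\to1/2$. For rational $\delta$, take two equal positive cliques, and let the negative edges between them form a regular bipartite graph of density $2\delta$. Their union is $\delta$-clean, and it costs $2\delta/(1-2\delta)$ times as much as separating them.

## 6. Hardness of Minimizing Disagreements Beyond $\delta^*$

By Theorems 7 and 10, we can minimize disagreements in polynomial time on every graph that has a $\delta^*$-clean clustering. To do so, run List&Pack with parameter $0.24$; by Theorem 4 it returns that clustering. We now show that $\delta^*$ cannot be raised. The idea is to hide a hard instance inside a clean cluster that the optimum breaks apart.

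Vertices $u,v$ are *twins* if $N^+(u)=N^+(v)$. We need a standard observation (Guo, 2009).

LEMMA 12. *Every optimal clustering keeps twins together.*

*Proof:* Suppose twins $u,v$ are separated. Consider moving $u$ to the cluster of $v$, or instead moving $v$ to the cluster of $u$. The two changes in cost sum to $-2$, so one of them is an improvement. □

THEOREM 13. *For every $\delta>\delta^*$, minimizing disagreements is NP-hard even when a $\delta$-clean clustering is supplied with the input.*

*Proof:* The first two steps construct fixed objects that depend only on $\delta$.

*Step 1: a graph with a unique optimum.* Take an example from Theorem 11 with parameter strictly below $\delta$, and replace each vertex $i$ by $w_i$ twins. By Lemma 12, the optimal clusterings of the new graph come from the clusterings of the old one that minimize $\sum w_iw_j$, summed over mistakes $ij$. Distinct clusterings have distinct sets of mistakes, so these are distinct polynomials in $w$. Choose a rational $w$ close to the all-ones vector at which their values all differ, and scale it to be integral.

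We obtain a graph $G$ with a clustering $\mathcal C$ that is $\delta'$-clean for some $\delta'<\delta$, and with a unique optimum $\mathcal D\ne\mathcal C$. Between two clusters of $\mathcal C$, at most a $\delta'<1/2$ fraction of the edges are positive, as one sees by counting from the smaller cluster. Merging whole clusters therefore increases the cost. So $\mathcal D$ separates two vertices $u,v$ of some $C\in\mathcal C$.

*Step 2: a neighborhood for new vertices.* Let $Z$ be the open convex set of vectors $z\in(0,1)^{V(G)}$ with
$$\sum_{i\in C}(1-z_i)<\delta|C|,\qquad\sum_{i\notin C}z_i<\delta|C| .$$
For $D\in\mathcal D$ put $\mathrm{val}_D(z)=\sum_{i\in D}(2z_i-1)$. We claim that some rational $z\in Z$ satisfies one of the following:

(A) all the values $\mathrm{val}_D(z)$ are negative;

(B) the largest value is positive and is attained by exactly two clusters.

Suppose (A) fails at every rational point, and hence at every point, of $Z$. Decreasing all coordinates decreases all values, and $Z$ is open, so the largest value is positive throughout $Z$.

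The indicator vector of $N^+(u)$ lies in the closure of $Z$. There the cluster of $u$ has the strictly largest value, because moving $u$ does not improve $\mathcal D$ and $u$ itself contributes an additional 1. The same holds for $v$. So two different clusters are the unique maximizer on nonempty open subsets of $Z$.

Since the clusters are disjoint, any three values coincide on an affine subspace of codimension two. Deleting these subspaces leaves $Z$ connected. Hence at some remaining point exactly two clusters attain the maximum. Rational points are dense in the hyperplane where these two tie, which gives (B).

*Step 3: the reduction.* Let $K$ be a labeled complete graph on $q$ vertices. Choose $M=\Theta(q^2)$, with a sufficiently large constant, so that every $z_iM$ is an integer. Replace each vertex of $G$ by $M$ twins, and call the result the *base*. Add $K$, and join all of its vertices positively to the same $z_iM$ copies of each $i$, and negatively to the others.

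Expand $\mathcal C$ to the base and add $K$ to the cluster $C$. This clustering is $\delta$-clean: each required inequality has slack $\Omega(M)$ when only base vertices are counted, and $K$ changes each count by at most $q$.

Now consider an optimal clustering of the whole graph. By Lemma 12 it keeps each of the groups of $z_iM$ or $(1-z_i)M$ copies together. On the base, such a clustering costs $M^2$ times a number from a fixed finite set. By Lemma 12 applied to the base alone, only the expansion of $\mathcal D$ attains the least such cost. Any other choice loses $\Omega(M^2)$, while only $O(qM)$ pairs touch $K$. So the optimum clusters the base according to $\mathcal D$.

A vertex of $K$ placed with $D$ makes $M\sum_iz_i-M\,\mathrm{val}_D(z)$ mistakes against the base. If it is placed away from the base, it makes $M\sum_iz_i$. A choice that is not best loses $\Omega(M)$, which exceeds the number of pairs in $K$.

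In case (A), the optimum therefore clusters $K$ separately and optimally. Finding such a clustering is NP-hard (Bansal et al., 2004). In case (B), it induces a best partition of $K$ into at most two clusters. Finding this is also NP-hard (Shamir et al., 2004; Giotis and Guruswami, 2006). □

## 7. Extensions

A classifier need not make its two kinds of error at the same rate. Call $C$ *$(\alpha,\beta)$-clean* if each member has at most $\alpha|C|$ negative edges inside $C$ and at most $\beta|C|$ positive edges leaving it. The complexity of finding a clean clustering then depends only on the sum of the two rates.

THEOREM 14. *Fix rational $\alpha,\beta\in(0,1/2)$. Deciding whether an $(\alpha,\beta)$-clean clustering exists is in P if $\alpha+\beta<2/3$, and is NP-complete otherwise.*

*Proof:* Let $\delta=\max(\alpha,\beta)$. Lemmas 1(b) and 5 apply with this $\delta$, and the proof of Lemma 1(a) gives an overlap of $1-\alpha-\beta$. When $\alpha+\beta<2/3$, the $(\alpha,\beta)$-clean members of the list therefore have a claw-free intersection graph, and Steps 2–4 of List&Pack apply.

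Otherwise, repeat the construction of Section 3 with $\rho=1-3\alpha/2$. Put $T=3(1-\alpha+\beta)$, and give two copies of $v$ the density $(T-1-\rho\deg_H(v))/12$, so that $|N^+(x)|=Tm$. This density is nonnegative because $T-1-4\rho=3(\alpha+\beta)-2$. It is less than $1/4<\rho$ because $\alpha>1/6$ and hence $T<4$. The proof of Lemma 2 still applies, since $T\ge1$.

A union of at most two blocks has at least $(T-1-\rho)m=(\rho+3\beta)m>2\beta m$ positive edges leaving each vertex, so it is not clean. The calculation in Theorem 3, with $\alpha$ in place of $\delta$, excludes all larger unions except triangles. In a triangle each $N^+(x)$ has $3(1-\alpha)m$ vertices inside and $3\beta m$ outside, so triangles are clean. □

## 8. Conclusions

As the noise allowed at each vertex grows, a clean clustering loses its guarantees one at a time: optimality beyond $\delta^*$, uniqueness at $1/4$, efficient construction at $1/3$, and bounded cost at $1/2$.

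Several questions remain. We have found the exact approximation factor for $\delta\le\delta^*$ and for $\delta=1/4$; at other values Theorem 9 is within a factor $8/7$ of the truth. The exponent in Lemma 5 is large, and a practical algorithm for the whole range $\delta<1/3$ would be useful. It would also be interesting to know whether minimizing disagreements has a PTAS on $\delta$-clean graphs for some $\delta>\delta^*$, since Theorem 13 rules out only exact solutions.
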